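# The Capacity of Excitatory Polynomial Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Requiring the weights of a linear threshold gate to be positive lowers its capacity by one bit per weight. Baldi and Vershynin asked what happens for polynomial threshold gates. For non-homogeneous gates of fixed degree $d\ge2$ on $\{-1,1\}^N$, we show that the loss per weight, as $N\to\infty$, stays strictly between zero and one bit, and that it decreases exponentially with $d$. We determine the limiting loss exactly for $d=2$. We also determine it for every fixed $d$ when the constraint applies only to the weights of degree $d$, which are all but a fraction $O(1/N)$ of the weights. The constant is the value of an extremal problem for polynomials in one Gaussian variable.

## 1 Introduction

Baldi and Vershynin [3] measure a neuronal model by its capacity, the binary logarithm of the number of functions it can implement. One of their models is the excitatory neuron, whose weights are all positive. For linear gates, changing the signs of the inputs permutes the orthants of weight space transitively, so positivity costs one bit per weight. A gate of degree $d$ has about $N^d/d!$ weights but still only $2^N$ such sign changes. Its capacity under positivity is left open in [3, Section 4.2], and the question is raised again in [4].

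The purpose of this paper is to compute this capacity accurately enough to see the cost of each constraint. The one-bit rule turns out to fail in every degree $d\ge2$. Positive weights have a nonzero mean, which adds to the activation a polynomial of degree $d$ in the total input $\sum x_i$. When $d\ge2$, this polynomial can be kept unusually small on most inputs. Many vertices of the cube then lie near the decision surface, and small changes in the weights produce many different functions.

## 2 Threshold Functions, Arrangements, and Notations

The degree $d$ is fixed and $N\to\infty$. Constants may depend on $d$ and on other fixed parameters. We write

$$H=\{-1,1\}^N,\qquad m=\binom N{\le d},\qquad \lambda=\ln N .$$

The feature vector of $x\in H$ is $\phi(x)=(x^I)_{|I|\le d}\in\{-1,1\}^m$, and $p_w(x)=\langle w,\phi(x)\rangle$. The symbol $E_x$ denotes the uniform average over $H$, so that $\|p_w\|^2:=E_xp_w^2=\|w\|^2$. The letter $Z$ denotes a standard normal variable, with density $\gamma$ and distribution function $\Phi$. Its monic Hermite polynomials are $He_i$. Differential entropy, in nats, is denoted by $h$.

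For an open convex set $\Omega\subset\mathbb R^m$, let $T(\Omega)$ count the functions $\operatorname{sign}p_w$ with $w\in\Omega$ and $p_w$ nowhere zero on $H$. Three cases concern us:

- $T_d[N,1]$: the weights are unconstrained;
- $PT_d[N,1]$: all weights, including the bias, are positive;
- $LT_d[N,1]$: the leading weights, those with $|I|=d$, are positive.

We use four known facts.

**(F1) Counting regions.** For points $x_1,\dots,x_k\in H$, let $V_i$ be the set of $y\in H$ with $\phi(y)\in\operatorname{span}(\phi(x_1),\dots,\phi(x_i))$. Then

$$T(\Omega)=\sum_{(x_1,\dots,x_k)}\ \prod_{i=1}^k\frac1{|V_i|}.\tag{1}$$

The sum is over all sequences, of any length $k\ge0$, that have linearly independent feature vectors and on which some $p_w$ with $w\in\Omega$ vanishes.

Indeed, fix a linear order on $H$. By Zaslavsky's formula [17] and the broken circuit theorem [5], $T(\Omega)$ is the number of these sequences with $x_i=\min V_i$ for all $i$. Averaging over all orders gives (1). Sums of this kind were applied to threshold functions by Irmatov [9].

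**(F2) Hypercontractivity** [14]. A polynomial $p$ of degree at most $d$ satisfies $E_xp^4\le9^d\|p\|^4$. For large $s$, $\Pr(|p|>s\|p\|)\le\exp(-cs^{2/d})$.

**(F3) Invariance and small balls** [11, 7]. Let $p$ be multilinear of degree at most $d$, with $\|p\|=1$, and let $G$ be a standard Gaussian vector. The influence of $x_i$ is the sum of the squared coefficients of the monomials containing $x_i$. For a fixed smooth $\psi$ with bounded derivatives, $E_x\psi(p(x))-E\psi(p(G))$ tends to zero as the largest influence tends to zero. Also $\Pr(|p(G)|\le s)\le Cs^{1/d}$.

**(F4) Central limit theorem** [13, 12]. Consider homogeneous multilinear polynomials of degree $d\ge2$ with norms tending to $\sigma$. Suppose that for each $1\le i<d$, the symmetric coefficient tensor, flattened to an $N^i\times N^{d-i}$ matrix, has operator norm tending to zero. Then their distributions on $H$ converge to $\mathcal N(0,\sigma^2)$.

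We also need a variance bound of the type proved in [6].

**Proposition 1:** *If $A$ is symmetric with operator norm at most 1, then $\operatorname{Var}_x(\phi^TA\phi)\le16d^2m^2/N$.*

**Proof:** Let $\Pi_i$ project onto the monomials containing $x_i$. Its rank is $m_1\le dm/N$, and $\sum_i\Pi_i\preceq dI$. The Poincaré inequality on the cube bounds the variance by

$$4\sum_iE_x\langle\Pi_i\phi,A(\phi-\Pi_i\phi)\rangle^2\le8m_1\sum_i\big(E_x\|\Pi_iA\phi\|^2+m_1\big)\le16m_1dm.\qquad\square$$

## 3 The Capacity of Neurons with Positive Weights

### 3.1 Linear Gates and Unconstrained Gates

Zuev [18] proved that $\log_2T_1[N,1]=N^2(1+o(1))$, and Xie [16] recently obtained an asymptotic formula for $T_1[N,1]$ itself. For homogeneous linear gates, [3, Theorem 4.2] gives a loss of $N$ bits from positivity. Sign constraints also halve the number of random patterns that a perceptron can store [1].

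For fixed $d$, the unconstrained capacity is $(1+o(1))N^{d+1}/d!$ [3, 4]. Anthony [2] reduced the error, relative to the classical arrangement bound, to $O(N^2)$ bits. These counts do not say in which orthants the functions lie, and we know of no earlier estimate of the cost of positivity for $d\ge2$.

### 3.2 Polynomial Gates

For $a\in\mathbb R$, let $Y_a$ be a $\mathcal N(a,1)$ variable conditioned to be positive. Denote its mean by $\mu_a$ and its standard deviation by $\sigma_a$, so that $\sigma_a^2+(\mu_a-a)^2=1-a(\mu_a-a)$. Set

$$t_a=\frac{\mu_a}{\sigma_a},\qquad K_a=\tfrac12\ln(2\pi e\sigma_a^2)-h(Y_a)=\ln\frac{\sigma_a}{\Phi(a)}+\frac{a(\mu_a-a)}2\ \ge0.\tag{2}$$

The ratio $t_a$ is continuous and positive, and it tends to infinity with $a$. As $a\to-\infty$, we have $\mu_a\to0$ and $t_a\to1$. Next define

$$F_d(t)=\sup\Big\{Ee^{-P(Z)^2/2}\ :\ P=\frac t{\sqrt{d!}}He_d+\sum_{i<d}\beta_iHe_i,\quad\beta_i\in\mathbb R\Big\}\tag{3}$$

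and

$$\kappa_d=\frac1{\ln2}\,\inf_{a\in\mathbb R}\big[K_a-\ln F_d(t_a)\big].\tag{4}$$

Define $F_d^+$ and $\kappa_d^+$ in the same way, with the restriction $\beta_i\ge0$.

**Theorem 3.1** *For any fixed $d\ge2$, as $N\to\infty$,*

$$\log_2T_d[N,1]=Nm-\log_2m!+o(m),\tag{5}$$

$$LT_d[N,1]=T_d[N,1]\;2^{-(\kappa_d+o(1))m},\tag{6}$$

$$T_d[N,1]\;2^{-(\kappa_d^++o(1))m}\le PT_d[N,1]\le T_d[N,1]\;2^{-(\kappa_d+o(1))m}.\tag{7}$$

Equation 5 serves as the baseline, and for $d\ge3$ it follows from [2]. The theorem is proved in Sections 4 and 5. The constants behave as follows.

**Theorem 3.2** *For every $d\ge2$, we have $0<\kappa_d\le\kappa_d^+<1$. Moreover $\kappa_2=\kappa_2^+$, and as $d\to\infty$,*

$$e^{-(2/e+o(1))d}\le\kappa_d\le\kappa_d^+\le e^{-(1/(2e)+o(1))d}.\tag{8}$$

In short, excitatory gates keep the capacity $(1+o(1))N^{d+1}/d!$, and each sign constraint costs less than a bit. A numerical evaluation, not used in any proof, gives $\kappa_2\approx0.57$. For $d=1$ we have $F_1(t)=(1+t^2)^{-1/2}$, and (4) returns $\kappa_1=1$, attained at $a=0$.

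The positive orthant is exceptional. Adding the $m$ coordinate hyperplanes to the $2^N$ hyperplanes $\phi(x)^\perp$ leaves at most $2^{Nm+o(m)}/m!$ regions. The average orthant therefore implements $T_d[N,1]\,2^{-m+o(m)}$ functions, exponentially fewer than the positive one.

**Proof of Theorem 3.2:** Let $t_*=\inf_at_a>0$. By Pólya's inequality [15], a polynomial in (3) with $t\ge t_*$ satisfies $|P|\le1$ on a set of length at most $4(\sqrt{d!}/t_*)^{1/d}$. Hence

$$1-F_d(t_a)\ge(1-e^{-1/2})\Pr\big(|Z|>2(\sqrt{d!}/t_*)^{1/d}\big).$$

This gives $\kappa_d>0$ and the left side of (8).

For the upper bounds we use $P=t_az^d/\sqrt{d!}$, whose Hermite coefficients are nonnegative. First take $a=0$. Then $t_0^2=2/(\pi-2)$ and $K_0=\ln2+\ln\sqrt{1-2/\pi}$. For $d\ge2$,

$$F_d^+(t_0)\ge\int_{-1}^1(1-0.44z^4)\gamma(z)\,dz>0.61>\sqrt{1-2/\pi},$$

so $\kappa_d^+<1$.

Next take $a=d$ large, so that $K_a\le e^{-d^2/3}$ and $t_a\sim d$. The positive solution of $P(z_0)=1$ has $z_0^2=(1+o(1))d/e$, and $P^2\gamma$ increases on $[0,z_0]$. Thus $1-F_d^+(t_a)\le2z_0\gamma(z_0)+\Pr(|Z|>z_0)$, which gives the right side of (8).

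Finally, let $d=2$ and $t>0$. The expectation in (3) tends to zero as $(\beta_0,\beta_1)\to\infty$, so it has a maximizer $P=\alpha(z^2-1)+\beta_1z+\beta_0$, with $\alpha>0$. By reflection we may assume $\beta_1\ge0$. Let $\nu$ be the probability measure proportional to $e^{-P^2/2}\gamma$. Stationarity gives $E_\nu P=E_\nu zP=0$. Integration by parts then gives

$$E_\nu z=-E_\nu PP'=0,\qquad E_\nu z^2=1-E_\nu zPP'=1-2E_\nu P^2<1.$$

Therefore $\beta_0=\alpha(1-E_\nu z^2)>0$, and $F_2^+=F_2$. $\square$

## 4 The Lower Bound

The lower bounds follow from a general estimate. It counts functions in terms of the volume of a set of weights and the density of the activation at zero.

**Theorem 4.1** *Fix $d\ge2$, constants $c_0,C_0>0$, and a continuous, everywhere positive probability density $\rho$. For each $N$, let $W\subset\mathbb R^m$ have positive volume and let $\Omega$ be open and convex. Assume that:*

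1. *$\|w\|\le C_0\sqrt m$ on $W$;*
2. *the distribution function of $p_w(x)/\sqrt m$ converges to that of $\rho$, uniformly over $w\in W$;*
3. *$\Omega$ contains every vector obtained from a point of $W$ by raising the bias and then moving each coordinate by at most $c_0$.*

*Then*

$$T(\Omega)\ge\frac{2^{Nm}}{m!}\operatorname{vol}(W)\Big(\frac{\rho(0)}{\sqrt e}\Big)^me^{-o(m)}.\tag{9}$$

Each dimension of weight space is worth about $N$ bits, so the proof can discard only $o(m/N)$ dimensions. We use the parameters

$$L=e^{\lambda^4},\quad\delta=2^{-N}L,\quad j=\lceil m/\lambda^5\rceil,\quad k=m-3j,\quad k'=m-\lceil N^{d-5/4}\rceil.$$

Note that $L^j=e^{o(m)}$ and $N(m-k')=o(m)$. A weight vector $w$ determines two sets of points near its decision surface:

$$S=\{x:|p_w(x)|\le\delta\sqrt m/(2\lambda)\},\qquad S'=\{x:|p_w(x)|\le m^4\delta\}.$$

### 4.1 Points Near the Decision Surface

**Lemma 4.2** *Assume the hypotheses of Theorem 4.1 and fix $0<\rho_0<\rho(0)$. There is a random vector $w$, with density at most $1/\operatorname{vol}(W)$, for which the following hold together with probability at least $c/\lambda$ when $N$ is large.*

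*(a) $\|w\|\le m$, and $\Omega$ contains the ball of radius $m^4\delta$ about $w$.*

*(b) $|S|\ge\rho_0L/\lambda$ and $|S'|\le L^2$.*

*(c) Any set of at most $\sqrt N$ points of $S'$ has independent feature vectors.*

*(d) For every subspace $U$, all but a fraction $O(\lambda^{12}/\sqrt N)$ of the points $x\in S$ satisfy $\operatorname{dist}(\phi(x),U)^2\ge\operatorname{codim}U-j$.*

*(e) For every subspace $U$ with $\dim U<k'$, some $x\in S$ satisfies $\operatorname{dist}(\phi(x),U)^2\ge1/m$.*

**Proof:** Choose independently $w_0$ uniform in $W$, $b$ uniform in $[0,\varepsilon]$, and $g$ standard Gaussian in $\mathbb R^m$. Let $w$ be $w_0+g/\lambda$ with its bias raised by $b\sqrt m$. Its density is at most that of $w_0$. Put

$$a_x=-\lambda\big(p_{w_0}(x)/\sqrt m+b\big),\qquad\xi_x=p_g(x)/\sqrt m.$$

Then $x\in S$ exactly when $|\xi_x-a_x|\le\delta/2$.

The quantity $\lambda E_x\gamma(a_x)$ is at most $\lambda$, and its average over $b$ converges to the average of $\rho$ on $[-\varepsilon,0]$. Fix $\rho_1\in(\rho_0,\rho(0))$ and take $\varepsilon$ small. With probability at least $c/\lambda$, this quantity exceeds $\rho_1$. We condition on such $w_0,b$ and show that (a)–(e) hold with probability $1-o(1)$ over $g$. Property (a) follows from $\|g\|_\infty=O(\sqrt\lambda)$.

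*Pairs.* The $\xi_x$ are standard normal, with correlations $r=r(x,y)=\langle\phi(x),\phi(y)\rangle/m$. For $x\ne y$ we have $|r|\le1-2/m$, so their joint density $\gamma_r$ is at most $\sqrt m$. By (F2), for fixed $i$,

$$E_{x,y}|r|^i=O(m^{-i/2}),\qquad\Pr_{x,y}(|r|>N^{-1/2})\le e^{-c\sqrt N}.\tag{10}$$

We have $E|S'|\le m^4L$, which gives the second half of (b). The expected number of distinct pairs in $S'$ with $|r|>N^{-1/2}$ is at most $m^9L^2e^{-c\sqrt N}=o(1)$. When there is no such pair, (c) follows from diagonal dominance of the Gram matrix.

*A variance formula.* For $\ell\in\{0,2,4\}$ and a function $0\le f\le e^{O(\lambda^2)}$ on $H$, consider the tensor

$$M=L^{-1}\sum_{x\in S}f(x)\phi(x)^{\otimes\ell}.$$

The $a_x$ are polynomially bounded. Up to relative errors $O(2^{-N/2})$, we therefore have $\Pr(x\in S)=\delta\gamma(a_x)$ and, for $x\ne y$, $\Pr(x,y\in S)=\delta^2\gamma_r(a_x,a_y)$. Expanding the Hilbert–Schmidt norm gives

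$$E\|M-EM\|^2=m^\ell E_{x,y}\Big[1_{|r|\le N^{-1/2}}f(x)f(y)\,r^\ell\big(\gamma_r(a_x,a_y)-\gamma(a_x)\gamma(a_y)\big)\Big]+O(L^{-1/2}).\tag{11}$$

The error term covers the diagonal, the exceptional pairs in (10), and the relative errors.

*Properties (b) and (d).* Take $f=1$. Since $|\gamma_r-\gamma_0|=O(|r|)$ uniformly for $|r|\le1/2$, the variance (11) is $O(m^{(\ell-1)/2})$. For $\ell=0$, Chebyshev's inequality completes (b). For $\ell=4$, it gives $\|M-EM\|\le\lambda m^{3/4}$ with high probability.

Let $\Pi$ project onto $U^\perp$ and put $A=\Pi-(\operatorname{tr}\Pi/m)I$. Then $\phi^TA\phi=\operatorname{dist}(\phi,U)^2-\operatorname{codim}U$ has mean zero on $H$, and $A\otimes A$ has Hilbert–Schmidt norm at most $m$. Proposition 1 yields, for all $U$ at once,

$$L^{-1}\sum_{x\in S}(\phi^TA\phi)^2\le O(m^2/N)+\lambda m^{7/4}=O(\lambda m^2/\sqrt N).$$

Together with (b) and Markov's inequality, this proves (d).

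*Property (e).* Let $B=\{x:|a_x|\le C_1\lambda\}$. For a large constant $C_1$, (F2) and Cauchy–Schwarz give $E_x1_B\phi\phi^T\succeq\frac34I$. Since $\rho$ is positive, the positive and negative parts of $1_Ba$ both have mean of order $\lambda$. Reweighting one of them, we obtain a function $\chi$ with $1_B\le\chi\le C1_B$ and $E_x\chi(x)a_x=0$.

Take $\ell=2$ and $f(x)=\chi(x)/\gamma(a_x)$, so that $EM\succeq I/2$. For $x,y\in B$ and $|r|\le N^{-1/2}$,

$$\frac{\gamma_r(a_x,a_y)}{\gamma(a_x)\gamma(a_y)}=1+ra_xa_y+O(\lambda^4r^2).$$

Write $(mr)^3=\sum_Jn_Jx^Jy^J$, where $n_J$ counts the triples of sets of size at most $d$ with symmetric difference $J$. An index outside $J$ that occurs in such a triple occurs twice, so $n_J=O(N^{(3d-|J|)/2})$. The Fourier coefficient $\widehat{\chi a}(\emptyset)$ is zero. Thus (10) and (11) give

$$E\|M-EM\|^2=\frac1m\sum_{J\ne\emptyset}n_J\,\widehat{\chi a}(J)^2+O(\lambda^4)=O(\lambda^2N^{(d-1)/2})=o(m-k').$$

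With high probability, $M$ therefore has at least $k'$ eigenvalues that are at least $1/4$. By Markov's inequality, we also have $L^{-1}\sum_Sf\le\lambda$ with high probability. If $\dim U<k'$, some unit vector $v\perp U$ has $v^TMv\ge1/4$. Some $x\in S$ then has $\langle v,\phi(x)\rangle^2\ge1/(4\lambda)\ge1/m$. $\square$

### 4.2 Counting the Functions

**Proof of Theorem 4.1:** We identify points with their feature vectors. Call a sequence of $k'$ points *good* if:

- it occurs in the sum (1);
- its Gram determinant is at least $k!\,m^{-3j}$;
- $|V_i|=i$ for $i\le k$, and $|V_{k'}|\le L^2$.

We first show that whenever $w$ satisfies (a)–(e), at least $|S|^ke^{-o(m)}$ good sequences have all their points in $S$.

Draw $m-j$ points independently and uniformly from $S$. Call the $i$-th point *regular* if its squared distance is at least $m-j-i+1$ from the span of the earlier points, and at least 1 from the span of all the others. By (d), the expected number of irregular points is $o(j)$. With probability at least $1/2$, we can therefore select $m-2j$ regular points. They are linearly independent.

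Any other point $y\in H$ in their span has coefficients at most $\sqrt m$ in absolute value, so $y\in S'$. By (c), its unique expansion involves at least $\sqrt N-1$ of the selected points. Delete $j$ selected points at random (a deletion argument is also used in [2]). The expected number of points $y$ that remain in the span is at most

$$L^2\exp\big(-(\sqrt N-1)/\lambda^5\big)<1.$$

Hence some subsequence of $k$ regular points spans no other point of $H$. Its Gram determinant is at least a product of $k$ distinct positive integers, and so at least $k!$. A given sequence of $k$ points is a subsequence of at most $\binom m{2j}|S|^{2j}$ samples. We thus obtain at least $|S|^k/(2\binom m{2j})$ different sequences.

Extend each of them by $k'-k$ points of $S$, chosen to maximize the Gram determinant. By (e) and maximality, each new point is at distance at least $m^{-1/2}$ from the span of all the others. This gives the determinant condition.

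Now expand a unit vector of the span in these $k'$ points. The new coefficients are at most $\sqrt m$ in absolute value. After subtracting their terms, we see that the old coefficients are at most $m^2$. The projection of $w$ onto the span therefore has norm at most $m^{7/2}\delta$. By (a), its projection onto the orthogonal complement lies in $\Omega$. Also $V_{k'}\subset S'$. The sequence is good.

Conversely, fix a good sequence. The event that $\|w\|\le m$ and that the sequence lies in $S$ confines $w$ to $k'$ slabs. Its probability is at most

$$\frac{(\delta\sqrt m/\lambda)^{k'}\,(2m)^{m-k'}}{\operatorname{vol}(W)\sqrt{k!\,m^{-3j}}}.$$

Comparing the two estimates, the total number of good sequences is at least

$$\operatorname{vol}(W)\sqrt{m!}\,\Big(\frac{\rho_0L}{\delta\sqrt m}\Big)^{k'}e^{-o(m)}=2^{Nm}\operatorname{vol}(W)\Big(\frac{\rho_0}{\sqrt e}\Big)^me^{-o(m)}.$$

Each contributes at least $1/(k!\,L^{6j})$ to (1). Letting $\rho_0\uparrow\rho(0)$ proves (9). $\square$

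**Proof of the lower bounds in Theorem 3.1:** Fix $a$, a polynomial $P$ as in (3) with $t=t_a$, and $\varepsilon>0$. Draw all weights independently with the law of $\varepsilon+Y_a/\sigma_a$. Then add $\beta_i\,i!\sqrt m\,N^{-i/2}$ to each weight of degree $i<d$.

The variables $i!\,N^{-i/2}\sum_{|I|=i}x^I$ converge jointly in distribution to $He_i(Z)$. The mean weights thus contribute to $p_w/\sqrt m$ a term converging to $P_\varepsilon(Z)$, where $P_\varepsilon=P+\varepsilon He_d/\sqrt{d!}$. At two independent inputs, the centered weights contribute asymptotically independent standard normal variables, by (10) and Lindeberg's theorem.

It follows that the distribution of $p_w(x)/\sqrt m$ converges, in probability over $w$, to that of $P_\varepsilon(Z)$ plus an independent standard normal variable. The limiting density is continuous and positive, with

$$\rho(0)=(2\pi)^{-1/2}Ee^{-P_\varepsilon(Z)^2/2}.$$

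By the law of large numbers, there is a set $W$ of probability $1-o(1)$ that satisfies conditions 1 and 2 and on which the density of $w$ is at most $(2\pi e)^{-m/2}e^{mK_a+o(m)}$. Hence $\operatorname{vol}(W)\ge(2\pi e)^{m/2}e^{-mK_a-o(m)}$. Condition 3 holds, with $c_0=\varepsilon/2$, for the cone defining $LT_d$. It holds for the positive orthant if all $\beta_i\ge0$. In either case,

$$T(\Omega)\ge\frac{2^{Nm}}{m!}\Big(e^{-K_a}Ee^{-P_\varepsilon(Z)^2/2}\Big)^me^{-o(m)}.$$

Let $\varepsilon\to0$ and optimize over $a$ and $P$.

The same argument with standard normal weights and $\Omega=\mathbb R^m$ gives the lower bound in (5). The upper bound in (5) follows from (1) and $|V_i|\ge i$. $\square$

## 5 The Upper Bound

It remains to bound $LT_d$ from above, since $PT_d\le LT_d$. We first record that

$$F_d(t)\text{ is nonincreasing},\qquad tF_d(t)\text{ is nondecreasing}.\tag{12}$$

The first statement follows by scaling $P$. For the second, $tF_d(t)/\sqrt{2\pi}$ is the supremum of the density at zero of $Q(Z)+Z'/t$. Here $Z'$ is an independent copy of $Z$, and $Q$ ranges over polynomials of degree $d$ with leading coefficient $1/\sqrt{d!}$. Further independent noise only averages over shifts of $Q$, so it cannot increase this supremum. In particular, $F_d$ is continuous on $(0,\infty)$.

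### 5.1 Polynomials with Positive Leading Weights

**Lemma 5.1** *For each $N$, let $s\in[0,\lambda]^m$ be supported on degree $d$, with $m^{-1}\sum_Is_I\to t<\infty$. Let $p$ have degree at most $d$ and coefficients $p_I\ge s_I$ for $|I|=d$. For fixed $\tau>0$, put $\Gamma=\limsup E_x\exp(-p^2/(2\tau^2m))$. Then $\Gamma\le F_d(t/\tau)$. If $\|s\|^2\ge m/2$, then also $\Gamma\le C\tau^{1/d}$, where $C$ depends only on $d$.*

**Proof:** We begin with a version of the regularity argument of [8]. Call $p$ *$\zeta$-regular* if all its influences are at most $\zeta\|p\|^2$.

Normalize $\|p\|=1$ for the moment. Assign random values to the variables of influence greater than $\theta$, of which there are at most $d/\theta$, and call the result $p'$. By (F2) and the Paley–Zygmund inequality, $\|p'\|^2\ge1/2$ with probability at least $9^{-d}/4$. By (F2) again, the expected sum of the squared influences of $p'$ is at most $9^dd\theta$. For small $\theta=\theta(\zeta)$, the polynomial $p'$ is thus $\zeta$-regular with probability at least $9^{-d}/8$. Repeating on failure, we reach a $\zeta$-regular $p'$ with probability at least $1-\varepsilon$ after assigning $O(1)$ variables.

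This removes $O(m/N)$ leading coefficients and leaves the others unchanged. In the original normalization, the leading coefficients of $p'$ therefore sum to at least $(t-o(1))m$, and $\|p'\|^2\ge\|s\|^2-o(m)$.

Let $R=\|p'\|/(\tau\sqrt m)$ and fix a large $R_0$. If $R>R_0$, scale $p'$ down until $R=R_0$, which can only increase the expectation. For $\zeta$ small in terms of $R_0$ and $\varepsilon$, (F3) lets us replace $x$ by a Gaussian vector with error at most $\varepsilon$. The Gaussian expectation is at most $C\min(R,R_0)^{-1/d}$.

If no scaling was needed, we have a second bound. Condition on the component of the Gaussian vector orthogonal to $(1,\dots,1)$. Then $p'/(\tau\sqrt m)$ is a polynomial in one standard normal variable, whose coefficient of degree $d$ is at least $(t/\tau-o(1))/\sqrt{d!}$. The expectation is therefore at most $F_d(t/\tau)+o(1)$.

Letting $\varepsilon\to0$ and $R_0\to\infty$ proves both claims. $\square$

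### 5.2 Reduction to Bounded Weights

Let $n_0=m-\lceil m/\sqrt N\rceil$. Let $\pi_N$ be the probability that some polynomial with positive leading weights vanishes at $n_0$ independent uniform points. In (1), sequences shorter than $n_0$ contribute at most $m2^{Nn_0}$. Since $|V_i|\ge i$,

$$LT_d[N,1]\le\frac{2^{Nm}}{m!}\big(m\pi_N+2^{-m\sqrt N/2}\big).\tag{13}$$

Suppose that $p_w$ is such a polynomial, vanishing at $x_1,\dots,x_{n_0}$, and let $\ell=\lceil m/\lambda^2\rceil$. Form $u$ by capping the leading weights at the $\ell$-th largest of them and setting all other weights to zero. After rescaling $w$, the vector $u$ belongs to

$$\mathcal U=\{u\in[0,\lambda]^m:\ \|u\|^2=m,\ \ u_I=0\text{ for }|I|<d\}.$$

The remainder $q=p_w-p_u$ has nonnegative leading coefficients and uses a set $\mathcal J$ of at most $2\ell$ monomials. Also $|q(x_i)|\le m$.

Among the vectors $\phi(x_i)$ restricted to $\mathcal J$, choose a basis of their span with maximal volume. Each of these vectors has coordinates in $[-1,1]$ in this basis. Record $\mathcal J$, the indices of the basis, and the values of $q$ at the basis points, rounded to multiples of $1/m$. There are $m^{O(\ell)}=e^{o(m)}$ possible records.

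Given a record and the basis points, fix one polynomial on $\mathcal J$ with nonnegative leading coefficients and these rounded values. It differs from $q$ by at most 1 at every $x_i$, and it does not depend on the points outside the basis.

A union bound now gives $\pi_N\le e^{o(m)}\Pr(\mathcal E)$ for some *fixed* $q$ with nonnegative leading coefficients, where

$$\mathcal E=\{\text{some }u\in\mathcal U\text{ has }|q(x_i)+p_u(x_i)|\le1\text{ for all }i\le n\},\qquad n=n_0-2\ell.$$

By (13), the following result completes the proof of Theorem 3.1.

### 5.3 The Probability of a Positive Solution

**Theorem 5.2** *For fixed $d\ge2$ and any sequence of such polynomials $q$, $\Pr(\mathcal E)\le2^{-(\kappa_d+o(1))m}$.*

**Proof:** We may pass to a subsequence along which $m^{-1}\ln\Pr(\mathcal E)$ converges to its upper limit $\Lambda$, and assume $\Lambda>-\infty$. Let $X$ be the matrix with rows $\phi(x_i)$. For each $X\in\mathcal E$, choose a witness $u=u(X)$. Fix $\eta\in(0,1)$ and put

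$$D_X=\eta I+X^TX/m,\qquad\Sigma_X=\eta^2D_X^{-1}\preceq\eta I.$$

*Step 1: Separating the mean from the noise.* This step is a variant of the pinning method [10]. At a cost of a factor $m+1$, restrict $\mathcal E$ to one value of $\lfloor\operatorname{tr}\Sigma_X\rfloor$. Among its nonempty subevents, choose $\mathcal E'$ maximizing

$$\|E[u\mid\mathcal E']\|^2+\sqrt N\,\ln\Pr(\mathcal E').$$

Then $\Pr(\mathcal E')\ge\Pr(\mathcal E)e^{-o(m)}$. From now on $X$ is uniform on $\mathcal E'$, and $s=Eu$.

If a subevent has conditional probability $\alpha$ and mean $s'$, maximality gives $\|s'\|^2-\|s\|^2\le\sqrt N\ln(1/\alpha)$. For a partition into $J$ parts, the average of $\|s'-s\|^2$ is thus at most $\sqrt N\ln J$. Given unit vectors $e_1,\dots,e_J$, partition according to which $\langle u-s,e_i\rangle$ is largest. This gives

$$E\max_i\langle u-s,e_i\rangle\le N^{1/4}\sqrt{\ln J}.\tag{14}$$

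Given $X$, draw $v\sim\mathcal N(0,\Sigma_X)$. Set $w=u+v$ and $y=w-s$. The Gaussian maximal inequality shows that $y$ satisfies (14) up to a constant factor. Passing to a subsequence, assume

$$E\|y\|^2/m\to\sigma^2,\qquad m^{-1}\sum_Is_I\to t,$$

and put $\tau^2=\sigma^2+\eta^2$. Note that $\|s\|^2/m\ge1-\sigma^2-o(1)$.

The following hold in probability.

- $\|y\|^2/m\to\sigma^2$. Indeed, $\|u-s\|^2=m-\|s\|^2-2\langle u-s,s\rangle$, and the last term is $o(m)$ by (14). Also $\|v\|^2=\operatorname{tr}\Sigma_X+o(m)$ and $\langle u-s,v\rangle=o(m)$.
- For an independent copy $y'$, we have $\langle y,y'\rangle=o(m)$, again by (14).
- The part of $y$ of degree below $d$ has norm $o(\sqrt m)$, since it comes from $v$ alone.
- Every flattening of the degree $d$ part has norm $o(\sqrt m)$. To see this, apply (14) to products of $1/4$-nets of the two unit spheres, for which $\ln J=O(N^{d-1})$.

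Apply (F4) to $y/\sqrt m$ and to $(y-y')/\sqrt m$. Expanding the square gives, for every real $\theta$,

$$E_x\big|E_ye^{i\theta p_y(x)/\sqrt m}-e^{-\theta^2\sigma^2/2}\big|^2\to0.$$

Let $\Psi(w)=E_x\exp(-(q+p_w)^2/(2\eta^2m))$. Writing the Gaussian kernel as a Fourier integral, we obtain along a further subsequence

$$E\Psi(w)\to\frac\eta\tau\,\Gamma,\qquad\Gamma=\lim E_x\exp\Big(-\frac{(q+p_s)^2}{2\tau^2m}\Big).\tag{15}$$

*Step 2: The determinant.* Let $E_0$ denote expectation with independent uniform rows. Each $i\times i$ minor of $X$ has mean square $i!$ under $E_0$. The Cauchy–Binet formula and $n\le m$ give

$$E_0\det D_X\le\sum_{i=0}^m\eta^i\binom mi^2\frac{(m-i)!}{m^{m-i}}\le\frac{m!}{m^m}\sum_{i\ge0}\frac{(\eta m^2)^i}{(i!)^2}\le\frac{m!}{m^m}e^{2m\sqrt\eta}.$$

As a function of one row $\phi$, the quantity $f=\ln\det D_X$ is a constant plus $\ln(1+\phi^TA\phi/(\eta m))$, where $0\preceq A\preceq I$. By Proposition 1, its martingale differences under $E_0$ are bounded and have conditional variances $O(1/N)$. Hence $E_0e^{\theta(f-E_0f)}\le e^{o(m)}$ for each fixed $\theta>0$.

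Conditioning on $\mathcal E'$ and applying Jensen's inequality gives $Ef\le E_0f+(|\Lambda|m+o(m))/\theta$. Since $\theta$ is arbitrary,

$$E\ln\det D_X\le m\big(-1+2\sqrt\eta+o(1)\big).\tag{16}$$

*Step 3: Entropy.* We use an entropy form of the Kac–Rice count. The relative entropy of $X$ given $w$, with respect to independent uniform rows, has mean $I(X;w)-\ln\Pr(\mathcal E')$. The Gibbs variational inequality therefore gives

$$\ln\Pr(\mathcal E')\le I(X;w)+E\sum_{i\le n}\frac{(q+p_w)(x_i)^2}{2\eta^2m}+nE\ln\Psi(w).$$

The middle term is at most $m/2+O(1)$, because $u$ is a witness and $\operatorname{tr}(X\Sigma_XX^T)\le\eta^2m^2$. The mutual information is

$$I(X;w)=h(w)-\frac m2\ln(2\pi e\eta^2)+\frac12E\ln\det D_X.$$

Using (15), (16), Jensen's inequality, and $n/m\to1$, we obtain

$$\Lambda\le\Delta+\ln\Gamma+\sqrt\eta,\qquad\Delta=\limsup\frac{h(w/\tau)}m-\frac12\ln(2\pi e).\tag{17}$$

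Here $\Delta\le0$, since the average variance of the coordinates of $w$ tends to $\sigma^2\le\tau^2$.

*Step 4: Positivity.* Let $\eta\to0$ along a sequence on which $t,\tau,\Delta,\Gamma$ converge, and use the same letters for the limits. If $\tau=0$, the second part of Lemma 5.1 gives $\Gamma=0$, contradicting $\Lambda>-\infty$. Thus $\tau>0$. With $t'=t/\tau$, the first part gives

$$\Lambda\le\Delta+\ln F_d(t').\tag{18}$$

To bound $\Delta$, return to finite $N$ and $\eta$, and fix $\beta>0$ and $c\in\mathbb R$. Put $\omega(z)=\exp(-\min(z,0)^2/\sqrt\eta)$. Since $u_I\ge0$, we have $E\min(w_I,0)^2\le\eta$. The Gibbs inequality gives

$$h(w_I/\tau)\le\frac{\operatorname{Var}(w_I/\tau)+c^2}{2\beta^2}+\frac{\sqrt\eta}{\tau^2}+\ln\int e^{-(z-s_I/\tau+c)^2/(2\beta^2)}\omega(z)\,dz.$$

The last term is concave in $s_I$, because convolutions of log-concave functions are log-concave. Average over $I$, use subadditivity of entropy, and take the limits. This yields

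$$\Delta\le\frac{1+c^2}{2\beta^2}-\frac12+\ln\beta+\ln\Phi\Big(\frac{t'-c}\beta\Big).$$

For any positive $t''\ge t'$ and any $a$, choose $\beta=t''/\mu_a$ and $c=\beta(\mu_a-a)$. By (2),

$$\Delta\le-K_a+\ln\frac{t''}{t_a}+\frac12\Big(\frac{\mu_a^2}{(t'')^2}-\sigma_a^2\Big).\tag{19}$$

If $t'=0$, letting $a\to-\infty$ and then $t''\to0$ gives $\Delta=-\infty$, a contradiction. We may therefore take $t''=t'$.

If $t'=t_a$ for some $a$, then (18) and (19) give $\Lambda\le-K_a+\ln F_d(t_a)\le-\kappa_d\ln2$.

Otherwise $t'<t_a$ for every $a$, and (12) gives $t'F_d(t')\le t_aF_d(t_a)$. Hence $\Lambda\le-\kappa_d\ln2+\mu_a^2/(2(t')^2)$. Letting $a\to-\infty$ completes the proof. $\square$

## 6 Conclusion

For non-homogeneous gates of fixed degree $d\ge2$ on $\{-1,1\}^N$, positivity removes a number of bits proportional to the number of weights. The cost per weight is below one bit and is exponentially small in the degree. Equation 4 separates it into two parts: the entropy deficit of a positive weight, and the reduced density of inputs near the decision surface.

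The constant is exact for quadratic gates with all weights positive, and in every degree for gates with positive leading weights. For $d\ge3$ with all weights positive, we have only placed it between $\kappa_d$ and $\kappa_d^+$. The two would coincide if (3) always had a maximizer with nonnegative Hermite coefficients. Homogeneous gates, and inputs in $\{0,1\}^N$, where positivity is a different constraint, are not covered by these results.
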